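\documentclass[onecolumn,prb]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\md}{\mathrm d}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}{\boldsymbol r}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\bL}{\boldsymbol L}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bl}{\boldsymbol\ell}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\blam}{\boldsymbol\lambda}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}

\begin{document}

\title{Sharp limits on optimal control with a strong harmonic trap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A strong harmonic trap can drive an overdamped system across an energy landscape with dissipation close to the optimal-transport bound. We determine how close. We treat smooth landscapes with bounded second and higher derivatives, and processes that are cyclic or start in equilibrium, with prescribed endpoint means and covariances of order $1/k$. We find the least excess dissipation of any harmonic protocol, to leading order at large stiffness $k$ and uniformly in the duration $\Delta t$. It is generically of order $k^{-4}$ at fixed duration, and is attained by shifting the trap center in the protocol of Blaber and Sivak. For their rotary motor in cyclic operation, the shift lowers the leading excess by a factor between $3/2$ and $11/2$. Two further bounds concern cyclic driving in $d$ dimensions. Among smooth, uniformly convex traps with nonredundant parameters, guaranteeing an excess $O(k^{-n-2})$ takes exactly $\binom{d+n}{n}-1$ parameters. For landscapes whose first four derivatives are bounded by one, and $\Delta t\ge1/k$, the worst-case excess of the best harmonic protocol is of order $\min(d,k)^2/(k^4\Delta t)$. For $d\ge k$, a rigid trap moving at constant velocity already achieves this order.
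\end{abstract}

\maketitle

\emph{Introduction.}---Experiments that rotate the F$_1$ motor of ATP synthase~\cite{Toyabe} and simulations that steer a molecule along a reaction coordinate~\cite{Park} both act through an approximately quadratic trap. The operator chooses where the trap sits and how stiff it is, while the molecule supplies an anharmonic energy landscape that no such trap can cancel. In this letter, we compute the dissipation that this mismatch makes unavoidable when the trap is strong.

With full control of the potential, optimal transport gives the minimum entropy production of overdamped dynamics~\cite{Aurell,Nakazato}, and on a flat landscape a harmonic trap attains it between Gaussian states~\cite{Abiuso}. With limited control, optimal protocols are understood for slow~\cite{SivakCrooks} and fast~\cite{STEP} driving. At intermediate speeds they can be computed numerically~\cite{Zhong22} or approximated by adding a counterdiabatic term to a geodesic~\cite{Zhong24}. Restrictions on the available potentials are known to strengthen the second law~\cite{Kolchinsky}, and the cost of linear and quadratic control has recently been found for fast one-dimensional erasure~\cite{Cai}.

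Blaber and Sivak~\cite{BS} designed strong-trap protocols for any duration by replacing the landscape with its local quadratic expansion. Within that approximation, the $d(d+3)/2$ parameters of a harmonic trap reach the optimal-transport bound exactly, and their simulations of a rotary motor come close to it. The approximation cannot say how large the remaining gap is, or whether a different protocol or a different trap could close it.

We answer these questions with three pairs of matching bounds. Theorem~1 gives the smallest gap over all harmonic protocols, with its exact leading constant at every duration, and a protocol that attains it. Theorem~2 gives the best exponent available to a convex trap with a given number of parameters. Theorem~3 gives the worst-case dependence on dimension. The correction we make to the trap center has a static counterpart in statistics: Katsevich and Rigollet~\cite{KR} showed that the variational Gaussian approximation of a density locates its mean better than the Laplace approximation does, because its error begins with a third Hermite polynomial. The same polynomial governs the dissipation here. Our lower bound must also exclude protocols that use strong or rapid modulation to suppress it.

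\emph{Minimum excess dissipation.}---We set $k_{\rm B}T$ and the diffusion coefficient to one. A system on a landscape $V$ in $\mathbb R^d$ obeys
\begin{align}
\partial_tp=-\nabla\cdot(p\bv)\ ,\qquad \bv=-\nabla(V+V_{\rm trap}+\ln p)\ ,\qquad
\Delta S_{\rm prod}=\int_0^{\Delta t}\md t\,\langle|\bv|^2\rangle\ .
\end{align}
A \emph{harmonic} protocol has $V_{\rm trap}=\frac12(\br-\blam_t)^\top K_t(\br-\blam_t)$, or more generally any polynomial of degree at most two with piecewise continuous coefficients. We do not limit their size, sign, or rate of change. All distributions have finite second moments. We write $\nabla^j$ for the tensor of $j$th derivatives and $|\cdot|$ for the Euclidean (Frobenius) norm.

We consider two kinds of process. A process \emph{from rest} starts in equilibrium with the landscape and some harmonic trap. A \emph{cyclic} process advances by a period $\bL\ne0$ of $\nabla V$, so that $p(\br,\Delta t)=p(\br-\bL,0)$.

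Given endpoint means $\bmu_0,\bmu_{\Delta t}$ and covariances $\Sigma_0,\Sigma_{\Delta t}$, let $\Gamma$ be the positive-definite matrix with $\Gamma\Sigma_0\Gamma=\Sigma_{\Delta t}$. Gaussian optimal transport moves each point along a line $\br=\bxi_t+G_t\bz$ with $\bz$ fixed, where
\begin{align}
\bxi_t=\bmu_0+\frac{t}{\Delta t}\Delta\bmu\ ,\qquad
G_t=\Big[I+\frac{t}{\Delta t}(\Gamma-I)\Big]\Sigma_0^{1/2}\ ,\qquad \Sigma_t=G_tG_t^\top\ .
\label{design}
\end{align}
Its cost is
\begin{align}
\Delta S_{\rm G}=\frac1{\Delta t}\Big\{|\Delta\bmu|^2+\Tr\big[\Sigma_0+\Sigma_{\Delta t}-2(\Sigma_0^{1/2}\Sigma_{\Delta t}\Sigma_0^{1/2})^{1/2}\big]\Big\}\ .
\end{align}
This bounds the entropy production of every process with these moments, Gaussian or not~\cite{Gelbrich,Singh}, and full control attains it. The \emph{excess} $E\equiv\Delta S_{\rm prod}-\Delta S_{\rm G}$, always evaluated with the process's actual endpoint moments, is therefore the price of limited control.

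Let $T_t$ be the third derivative of $\bz\mapsto V(\bxi_t+G_t\bz)$ at $\bz=0$. Let $\mathcal A_t$ act on three-index tensors by applying $(G_t^\top G_t)^{-1}$ to each index in turn and summing the three results. Define a skewness tensor $\kappa_t$ and its cost by
\begin{align}
\dot\kappa_t=-\mathcal A_t(\kappa_t+T_t)\ ,\qquad
\cE=\frac16\int_0^{\Delta t}\md t\ \dot\kappa_t\cdot\mathcal A_t^{-1}\dot\kappa_t\ ,
\label{skew}
\end{align}
with $\kappa_0=-T_0$ from rest and $\kappa_0=\kappa_{\Delta t}$ for a cycle. Consider also the protocol with stiffness, and force at $\bxi_t$, given by
\begin{subequations}
\label{protocol}
\begin{align}
K_t&=\Sigma_t^{-1}-\dot G_tG_t^{-1}-\nabla^2V(\bxi_t)\ ,\\
K_t(\blam_t-\bxi_t)&=\dot\bxi_t+\nabla V(\bxi_t)+\tfrac12\nabla\Tr\big[\Sigma_t\nabla^2V\big](\bxi_t)\ .
\label{center}
\end{align}
\end{subequations}
From rest, the initial trap is \eqref{protocol} at $t=0$ without the time derivatives. Dropping the last term of \eqref{center} gives the protocol of Ref.~[\onlinecite{BS}].

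\textbf{Theorem 1.} \emph{Let $V$ be smooth, with each derivative of order at least two bounded, and fix $\Lambda\ge1$. Prescribe data $(\bmu_0,\bmu_{\Delta t},k\Sigma_0,k\Sigma_{\Delta t})$ with $|\Delta\bmu|\le\Lambda$ and with the eigenvalues of $k\Sigma_0$ and $k\Sigma_{\Delta t}$ in $[1/\Lambda,\Lambda]$. For cycles, take $\Delta\bmu=\bL$ and $\Sigma_{\Delta t}=\Sigma_0$. For all sufficiently large $k$ and all $\Delta t>0$, the infimum over harmonic processes of the chosen kind with these data is}
\begin{align}
\inf E=\cE+O(k^{-1/2}\Omega)\ ,\qquad \Omega\equiv\min\Big\{\frac{\Delta t}{k^2},\frac{1}{k^4\Delta t}\Big\}\ .
\label{main}
\end{align}
\emph{The threshold on $k$ and the error constant depend only on $V$, $d$, and $\Lambda$. Protocol \eqref{protocol}, with its design data adjusted by $O(1/k)$, meets the prescribed data exactly and has excess $\cE+O(k^{-1/2}\Omega)$. Moreover $\cE=O(\Omega)$, and for fixed data with $T_t$ not constant, $\cE\ge c\,\Omega$ with $c>0$ independent of $k$ and $\Delta t$.}

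For example, if $\Sigma_0=\Sigma_{\Delta t}=I/k$ and $k\Delta t\gg1$, then $\mathcal A_t=3k$ and \eqref{skew} reduces to
\begin{align}
\cE\simeq\frac1{18k^4}\int_0^{\Delta t}\md t\,\Big|\frac{\md}{\md t}\nabla^3V(\bxi_t)\Big|^2\ .
\end{align}
The next three sections prove the theorem. The letters $c$ and $C$ denote positive constants that may change from line to line.

\emph{Comoving frame.}---The flow \eqref{design} has velocity $\dot\bxi+\dot GG^{-1}(\br-\bxi)$. Since $\dot GG^{-1}$ is symmetric and the flow lines are unaccelerated, this velocity is $\nabla\phi$ for a quadratic $\phi$ with $\partial_t\phi+|\nabla\phi|^2/2=0$. Differentiating $\langle\phi\rangle$ gives, for any process,
\begin{align}
\Delta S_{\rm prod}=2\langle\phi\rangle\big|_0^{\Delta t}+\int_0^{\Delta t}\md t\,\langle|\bv-\nabla\phi|^2\rangle\ .
\label{split}
\end{align}
The boundary term depends only on the actual endpoint means and covariances. Applying \eqref{split} to the Gaussian transport between those moments shows that this term is at most their $\Delta S_{\rm G}$. Equality holds if they are the design moments. It also holds for every cycle, where $\nabla\phi=\bL/\Delta t$.

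Now put
\begin{align}
\eps=k^{-1/2}\ ,\quad s=kt\ ,\quad \tau=k\Delta t\ ,\quad \nu=\min(1,1/\tau)\ ,\quad A_s=(kG_t^\top G_t)^{-1}\ ,
\end{align}
so that $\Omega=\tau\nu^2\eps^6$ and $cI\le A_s\le CI$. The density $q_s$ of $\bz=G_t^{-1}(\br-\bxi_t)$ obeys
\begin{align}
\partial_sq=-\nabla\cdot(qA\bw)\ ,\qquad \bw=-\nabla(U+\ln q)\ ,\qquad U_s(\bz)=(V+V_{\rm trap}+\phi)(\bxi_t+G_t\bz)\ .
\label{FP}
\end{align}
Since $\bw=G^\top(\bv-\nabla\phi)$,
\begin{align}
E\le\int_0^\tau\md s\,\langle\bw\cdot A\bw\rangle\ ,
\label{action}
\end{align}
with equality in the two cases just named. We extend the process to all $s<0$. A cycle is repeated periodically. A process from rest is held in its initial trap, with $\bxi$ and $G$ frozen and $\phi=0$, so that $\bw=0$.

Write $\|\cdot\|$ for the $L^2(q_s)$ norm and $W_2$ for the $L_2$-Wasserstein distance. We use two published inequalities. The first~\cite{BB} is $W_2(q_{s'},q_s)\le\int_{s'}^s\|A\bw\|$. The second~\cite{BE,OV} states that if a density $\rho$ has $-\nabla^2\ln\rho\ge cI$, then
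\begin{align}
W_2(q,\rho)\le c^{-1}\|\nabla\ln(q/\rho)\|\ .
\label{OVineq}
\end{align}

Let $\gamma$ be the standard Gaussian, $\gamma(f)$ the corresponding average, and $(f,f')=\gamma(ff')$. Let $\cH_j$ be the span of the Hermite polynomials of total degree $j$, with the norm $|\cdot|$ of this inner product. The operator $N_sf=A_s\bz\cdot\nabla f-\Tr(A_s\nabla^2f)$ satisfies $(f,Nf')=\gamma(\nabla f\cdot A\nabla f')$. It preserves each $\cH_j$ and is at least $c$ there for $j\ge1$. Hence a bounded solution of $\partial_sx=-Nx+f$ in $\cH_j$ on $(-\infty,\tau]$ obeys
\begin{align}
|x_s|\le\int_{-\infty}^s\md s'\,e^{-c(s-s')}|f_{s'}|\ .
\label{relax}
\end{align}

Define
\begin{align}
P_s(\bz)=\frac16\sum_{ijl}T_{ijl}z_iz_jz_l-\frac12\sum_{ij}T_{ijj}z_i\ \in\cH_3\ ,
\end{align}
and let $R_s$ be $P_s$ plus the remainder of $V(\bxi_t+G_t\bz)$ after its cubic Taylor polynomial in $\bz$. Then $\nabla^2R=O(\eps^2)$ uniformly in $\bz$, and $|\nabla(R-P)|\le C\eps^4|\bz|^3$. The harmonic protocols are exactly those with
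\begin{align}
\nabla U=\bz+\nabla R+\bg\ ,\qquad \bg=B_s\bz+\bb_s\ ,
\label{controls}
\end{align}
for an arbitrary symmetric matrix $B_s$ and vector $\bb_s$. Protocol \eqref{protocol} is $\bg=0$.

Let $q^*\in\cH_3$ be the polynomial $P$ with $\kappa$ in place of $T$, and put $h=q^*+P$. On coefficient tensors $N$ acts as $\mathcal A/k$, and $(P,P)=|T|^2/6$. Thus \eqref{skew} becomes
\begin{align}
\partial_sq^*=-Nh\ ,\qquad \partial_sh=-Nh+\partial_sP\ ,\qquad \cE=\int_0^\tau\md s\,(h,Nh)\ .
\label{heq}
\end{align}
On $(0,\tau)$ we have $\partial_s^jP=O(\eps^3/\tau^j)$ and $\partial_sA=O(1/\tau)$. By \eqref{relax}, the first equation gives $h=O(\eps^3)$ and the second gives $h=O(\eps^3/\tau)$. For $\tau\ge1$, differentiating the second gives $\partial_s^2h=-N\partial_sh+O(\eps^3/\tau^2)$, with initial value $\partial_sh=O(\eps^3/\tau)$. Therefore
\begin{align}
h=O(\nu\eps^3)\ ,\qquad\text{and}\qquad \int_0^\tau\md s\,|\partial_sh|=O(\eps^3/\tau)\quad\text{if }\tau\ge1\ .
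\label{hbound}
\end{align}
In particular $\cE=O(\Omega)$.

For fixed data, $P/\eps^3$ is a fixed function of $s/\tau$. If it is not constant, choose a smooth $\cH_3$-valued function $f$ of $s/\tau$, vanishing at both ends, with $\int(\partial_sP,f)\,\md s=\eps^3$. Then \eqref{heq} gives $\eps^3=\int(h,Nf-\partial_sf)\,\md s\le C(1+1/\tau)\sqrt{\tau\cE}$, so $\cE\ge c\,\Omega$.

\emph{Lower bound.}---We show that low dissipation forces the controls to stay near \eqref{protocol}, and that such controls cannot alter the skewness at leading order. Take any harmonic process with the prescribed data. We may assume $E\le\cE$. Then \eqref{action} is an equality and gives $\int_0^\tau\|\bw\|\,\md s\le C\min(\tau,1)\eps^3$. For the extended process, it follows that
\begin{align}
\int_{s'}^s\|\bw\|\le C\eps^3(1+s-s')\qquad\text{for all }s'<s\le\tau\ .
\label{wsmall}
\end{align}
Averages evolve according to
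\begin{align}
\frac{\md\langle f\rangle}{\md s}=\langle\nabla f\cdot A\bw\rangle=-\langle Nf\rangle-\langle\nabla f\cdot A(\nabla R+\bg)\rangle\ .
\label{moments}
\end{align}
Initially $\langle\bz\rangle=0$ and $M\equiv\langle\bz\bz^\top\rangle=I$. The first equality in \eqref{moments} then shows that $\langle\bz\rangle$ and $M-I$ are $O(\eps^3)$ at all times.

To bound the controls, multiply $\bw=-(\bz+\nabla R+\bg+\nabla\ln q)$ by $\bg$, average, and integrate by parts:
\begin{align}
\|\bg\|^2=-\langle\bg\cdot(\bw+\nabla R)\rangle+\Tr[B(I-M)]-\bb\cdot\langle\bz\rangle\ .
\end{align}
When $|M-I|$ and $|\langle\bz\rangle|$ are at most $1/4$, the left side is within a factor of two of $|B|^2+|\bb|^2$. So, for any $R$ and with a universal constant,
\begin{align}
|B|+|\bb|\le C\big(\|\bw\|+\|\nabla R\|+|M-I|+|\langle\bz\rangle|\big)\ .
\label{gbound}
\end{align}
Here the right side is $O(\eps^2+\|\bw\|)$.

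We next bound the higher moments. Two Langevin trajectories of \eqref{FP} driven by the same noise have a separation whose logarithmic growth rate is at most $-c+C\|\bw\|$. By \eqref{wsmall} they converge exponentially, so $q_s$ is the weak limit of solutions started at the origin in the remote past. For these solutions, It\^o's formula shows that $Y=\langle(1+|\bz|^2)^j\rangle$ obeys $\partial_sY\le(-c+C\|\bw\|)Y+C$, where $\|\bw\|$ still refers to the original process. Gr\"onwall's inequality, \eqref{wsmall}, and Fatou's lemma bound any fixed moment of $q_s$ uniformly in $s$, $\tau$, and small $\eps$. Only finitely many moments are needed.

Define $q^{(j)}\in\cH_j$ by $(q^{(j)},f)=\langle f\rangle$ for all $f\in\cH_j$. For $j\ge1$, \eqref{moments} gives $\partial_sq^{(j)}=-Nq^{(j)}+O(\eps^2+|B|+|\bb|)$. By \eqref{relax}, \eqref{wsmall}, and \eqref{gbound},
\begin{align}
\langle f\rangle=\gamma(f)+O(\eps^2)
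\label{nearG}
\end{align}
for polynomials $f$ with bounded degree and coefficients.

Now take $f\in\cH_3$ with $|f|=1$ in \eqref{moments}. The field $\bg$ is the gradient of a quadratic, which is orthogonal to $Nf$, so $\gamma(\nabla f\cdot A\bg)=0$. By \eqref{nearG}, the control term is thus only $O(\eps^4+\eps^2\|\bw\|)$. The landscape term is $\langle\nabla f\cdot A\nabla R\rangle=(f,NP)+O(\eps^4)$. Hence $\delta\equiv q^{(3)}-q^*$ satisfies
\begin{align}
\partial_s\delta=-N\delta+O(\eps^4+\eps^2\|\bw\|)\ ,\qquad\text{and so}\qquad\delta=O(\eps^4)\ .
\label{delta}
\end{align}

Finally we convert the skewness into dissipation, in the manner of entropic bounds on currents~\cite{DechantSasa}. Expanding $\langle(\bw+\nabla h)\cdot A(\bw+\nabla h)\rangle\ge0$ and using \eqref{heq}, \eqref{moments}, and \eqref{nearG},
\begin{align}
\langle\bw\cdot A\bw\rangle\ge-2(h,\partial_sq^{(3)})-\langle\nabla h\cdot A\nabla h\rangle=[1+O(\eps^2)](h,Nh)-2(h,\partial_s\delta)\ .
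\end{align}
If $\tau<1$, then $\int_0^\tau|\partial_s\delta|=O(\tau\eps^4)$ by \eqref{delta}, and the last term integrates to $O(\tau\eps^7)$. If $\tau\ge1$, we integrate it by parts in $s$, and \eqref{hbound} bounds the result by $O(\eps^7/\tau)$. Both errors are $O(\eps\Omega)$, so $E\ge\cE-O(\eps\Omega)$.

\emph{Attaining the bound.}---We compare $q$ with an approximate solution by the relative-entropy method~\cite{Yau}. The following estimate is used for all three theorems.

\textbf{Lemma.} \emph{Let $q$ solve \eqref{FP}, and let $\rho_s\propto e^{H_s-U_s}$ with $\nabla^2(U-H)\ge cI$. Suppose that $q$ and $\rho$ are both $\tau$-periodic, or that $q_0=\rho_0$. Put}
\begin{align}
\Theta=\partial_s(U-H)+\Tr(A\nabla^2H)-\nabla(U-H)\cdot A\nabla H\ .
\end{align}
\emph{Suppose $|\nabla\Theta|\le\Psi(|\bz|)$, where $\Psi$ is nondecreasing and has $L^2$ norm at most $\sigma$ under every $q_s$ and $\rho_s$. Then $\int_0^\tau\|\bw+\nabla H\|^2\md s\le C\tau\sigma^2$, where $C$ depends only on $c$ and the least eigenvalue of $A$.}

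To prove it, put $\boldsymbol e=\bw+\nabla H=-\nabla\ln(q/\rho)$. Differentiating the relative entropy gives
\begin{align}
\frac{\md}{\md s}\Big\langle\ln\frac q\rho\Big\rangle=-\langle\boldsymbol e\cdot A\boldsymbol e\rangle+\langle\boldsymbol e\cdot A\nabla H\rangle-\langle\partial_s\ln\rho\rangle
=-\langle\boldsymbol e\cdot A\boldsymbol e\rangle+\int\md\bz\,(q-\rho)\Theta\ .
\end{align}
The second equality is an integration by parts, which also shows that the last two terms of $\Theta$ together have zero mean under $\rho$. Using an optimal coupling, the final integral is at most $2\sigma W_2(q,\rho)$, and hence at most $2\sigma\|\boldsymbol e\|/c$ by \eqref{OVineq}. The left side has a nonnegative integral over $[0,\tau]$, so the Cauchy--Schwarz inequality proves the lemma.

Now use protocol \eqref{protocol}, for which $U=|\bz|^2/2+R$. The contraction argument above gives a unique solution with bounded moments on $(-\infty,\tau]$. It is periodic for a cycle, and in equilibrium for $s\le0$ from rest. The derivation of \eqref{nearG} applies with $\bg=0$.

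Write $f=\cO(x)$ if $f$ and its first three $\bz$-derivatives are bounded by $Cx(1+|\bz|)^C$. Fix a smooth cutoff $\chi_0$ equal to one on $[0,1]$ and zero beyond $2$, and let $\chi=\chi_0(\eps|\bz|)$ and $Q_s=R_s-\chi P_s$. Taylor's theorem gives
\begin{align}
1-\chi=\cO(\eps)\ ,\qquad Q=\cO(\eps^4)\ ,\qquad\partial_sQ=\cO(\eps^4/\tau)\ .
\end{align}
Choose $H=\chi h$ if $\tau\ge1$, and $H=\chi h+Q_s-Q_0$ if $\tau<1$. The Hessians of $R$, $\chi P$, and $\chi h$ are uniformly $O(\eps^2)$, so $U-H$ is uniformly convex. For a cycle $H$ is periodic. From rest $h_0=0$, so $H_0=0$ and $\rho_0=q_0$. By \eqref{heq},
\begin{align}
\Theta=\chi Nh-N(\chi h)-\nabla(R-H)\cdot A\nabla H+
\begin{cases}\partial_sQ\ ,&\tau\ge1\ ,\\ -N(Q_s-Q_0)\ ,&\tau<1\ .\end{cases}
\end{align}
Thus $\Theta=\cO(\nu\eps^4)$, and also $H-h=\cO(\nu\eps^4)$. The lemma gives $\int\|\bw+\nabla h\|^2\md s=O(\eps^2\Omega)$. With \eqref{nearG}, this yields
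\begin{align}
\int_0^\tau\md s\,\langle\bw\cdot A\bw\rangle=\int_0^\tau\md s\,(h,Nh)+O(\eps\Omega)\ .
\label{upper}
\end{align}

It remains to meet the prescribed data $x_*$ exactly. The actual data $\hat x(x)$ depend continuously on the design data $x$, and $\hat x(x)=x+O(\eps^2)$ by \eqref{nearG}. (For a cycle, only $\bmu_0$ and $k\Sigma_0$ vary.) The map $x\mapsto x_*+x-\hat x(x)$ therefore sends a ball of radius $O(\eps^2)$ about $x_*$ into itself, and Brouwer's theorem gives a design with $\hat x(x)=x_*$. This adjustment changes $A$ by $O(\eps^2)$, $P$ by $O(\eps^5)$, and $\partial_sP$ by $O(\eps^5/\tau)$. By \eqref{relax} and \eqref{heq}, it changes $h$ by $O(\nu\eps^5)$ and $\cE$ by $O(\eps^2\Omega)$. Equations \eqref{action} and \eqref{upper} now complete the proof of Theorem~1.

\emph{Number of control parameters.}---A trap of another shape might use its parameters better. Consider traps
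\begin{align}
V_{\rm trap}(\br)=\Phi\big(\sqrt k\,(\br-\blam);\theta\big)\ ,
\end{align}
with $m$ parameters: the center $\blam\in\mathbb R^d$ and a shape $\theta$ in a closed ball of $\mathbb R^{m-d}$. We call the trap \emph{regular} if two conditions hold. First, $\Phi$ is smooth and independent of $k$, with polynomially bounded derivatives and $\nabla^2\Phi\ge cI$. Second, the parameters are nonredundant: the map from $\alpha=(\bl,\theta)$ to the field $F(\alpha)=\nabla\Phi(\,\cdot-\bl;\theta)$ is injective and has injective differential. Let $m_n=\binom{d+n}{n}-1$, so that $m_1=d$ and $m_2=d(d+3)/2$.

\textbf{Theorem 2.} \emph{Fix $n\ge1$, $\bL$, and $\Delta t$, and consider cycles with $\bmu_0=O(k^{-1/2})$ as $k\to\infty$, on landscapes as in Theorem~1. There is a regular trap with $m_n$ parameters that achieves $E=O(k^{-n-2})$ on every such landscape. Conversely, there is one such landscape on which every regular trap with fewer than $m_{n+1}$ parameters has $\liminf k^{n+2}E>0$, however it is driven.}

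We work in the frame $\bxi_t=t\bL/\Delta t$, $G=\eps I$, where $A=I$ and $E=\int_0^\tau\|\bw\|^2\md s$.

For the first claim, take $\Phi(\bz;\theta)=|\bz|^2+|\bz|^{2\lceil n/2\rceil}+\theta(\bz)$, where $\theta$ is a polynomial with small coefficients and terms of degrees $2$ to $n$. This is uniformly convex. Its translate has a nondegenerate minimum at $\bl$, which gives nonredundancy. The difference $\Phi(\,\cdot-\bl;\theta)-\Phi(\,\cdot\,;0)$ is a polynomial of degree at most $n$, and such polynomials modulo constants form a space of dimension $m_n$. By the inverse function theorem, every small one occurs.

We can therefore cancel $\phi$ and the degree-$n$ Taylor polynomial of $V(\bxi+\eps\bz)$, whose nonconstant coefficients are $O(\eps)$. The resulting $U$ is uniformly convex with $\nabla U(0)=0$, so there is a periodic solution with bounded moments. Also $|\nabla\partial_sU|\le C\eps^{n+1}|\bz|^n/\tau$. The lemma with $H=0$ gives $E=O(\eps^{2n+2}/\tau)=O(k^{-n-2})$.

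For the converse, let $Y_0=0$, and let $Y_j$ for $1\le j\le m_{n+1}$ be the monomials of degrees $n_j=1,\dots,n+1$. Choose distinct points $\br_j$ inside the segment from $0$ to $\bL$. Let $V$ be smooth, $\bL$-periodic, compactly supported modulo $\bL$, and equal to $Y_j(\br-\br_j)$ near each $\br_j$. Suppose that $E=o(\eps^{2n+4})$ along some sequence.

Within one unit of $s$ of the moment when $\bxi$ passes $\br_j$, there is a time with $\|\bw\|^2\le E$. Let $U_j$ be the potential at that time, $\pi_j\propto e^{-U_j}$ its equilibrium, and $\alpha_j$ the parameters, with $\bl=(\blam-\bxi)/\eps$. Any two of the $q_s$ are within $W_2$ distance $\sqrt{\tau E}=o(\eps^{n+1})$. With \eqref{OVineq}, this gives
\begin{align}
W_2(\pi_j,q_0)=o(\eps^{n+1})\qquad\text{for every }j\ .
\label{close}
\end{align}
Uniform convexity puts the mean of $\pi_j$ within $O(1)$ of $\bl_j$, and $q_0$ has bounded mean. So the $\alpha_j$ are bounded, and we may assume that they converge. Then $\pi_0$ converges to a positive density.

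Let $\bX$ be a smooth, compactly supported vector field. The function $\bX\cdot\nabla U_j-\nabla\cdot\bX$ has zero mean under $\pi_j$ and a bounded Lipschitz constant. By \eqref{close}, its mean under $\pi_0$ is $o(\eps^{n+1})$. Subtracting the case $j=0$, and using $\bxi-\br_j=O(\eps^2)$ at the chosen times,
\begin{align}
\int\md\bz\,\pi_0\,\bX\cdot\big[F(\alpha_j)-F(\alpha_0)+\eps^{n_j}\nabla Y_j\big]=o(\eps^{n_j})\ .
\label{tangent}
\end{align}
Since $\bX$ is arbitrary and $F$ is injective, all the $\alpha_j$ have the same limit $\alpha$. Divide \eqref{tangent} by $|\alpha_j-\alpha_0|+\eps^{n_j}$ and pass to a further subsequence. We obtain $\md F(\alpha)\,a+a'\nabla Y_j=0$ for a vector $a$ and a number $a'\ge0$ with $|a|+a'=1$. Injectivity of $\md F$ forces $a'>0$. The range of $\md F(\alpha)$ thus contains $m_{n+1}$ independent fields, so $m\ge m_{n+1}$. This proves Theorem~2.

The argument also singles out the harmonic shape. Suppose a regular trap with $d(d+3)/2$ parameters achieves $E=o(k^{-3})$ on the landscape built for $n=1$. Then the range of $\md F(\alpha)$ consists exactly of the gradients of quadratics. It contains each $\partial_i\nabla\Phi$, so at this operating point $\Phi$ is a convex polynomial of degree at most three, and hence quadratic.

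\emph{High-dimensional landscapes.}---The constants above depend on $d$, which is large in molecular simulations. Let $\mathcal V_d$ be the set of smooth landscapes that are $2\pi$-periodic in $r_1$ and whose derivative tensors of orders one to four have operator norm at most one. In this section all constants are universal.

\textbf{Theorem 3.} \emph{Let $d\ge4$, let $k$ exceed a universal constant, and let $\Delta t\ge1/k$. For harmonic cycles that advance $r_1$ by $2\pi$, with $\bmu_0=0$ and $\Sigma_0=I/k$,}
\begin{align}
c\,\frac{\min(d,k)^2}{k^4\Delta t}\le\sup_{V\in\mathcal V_d}\inf E\le C\,\frac{\min(d,k)^2}{k^4\Delta t}\ .
\label{dimension}
\end{align}
\emph{For $d\ge k$, a trap of constant stiffness moving at constant velocity achieves the upper bound.}

We need one elementary fact. If $q$ is within $W_2$ distance $x\le1$ of a distribution with mean zero and covariance $I$, then
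\begin{align}
|\langle\bz\rangle|\le x\ ,\qquad|M-I|\le3x\ .
\label{frob}
\end{align}
Indeed, write $\bz=\bz'+\boldsymbol\Delta$ in an optimal coupling. For every matrix $B$ we have $|\langle\boldsymbol\Delta\cdot B\bz'\rangle|\le x|B|$ and $|\langle\boldsymbol\Delta\cdot B\boldsymbol\Delta\rangle|\le x^2|B|$.

For the upper bound, take design data with $\sqrt k|\bmu_0|+|k\Sigma_0-I|\le1/2$ and $U=|\bz|^2/2+R$, with $R$ now chosen as follows. If $d\ge k$, let $R=V(\bxi+G\bz)$, which is the rigid trap. Then $|\nabla R|+\tau|\nabla\partial_sR|\le C\eps$. If $d<k$, subtract the quadratic Taylor polynomial, which is the protocol of Ref.~[\onlinecite{BS}]. The same sum is then at most $C\eps^3|\bz|^2$. In this case $\bz\cdot A\nabla U\ge c|\bz|^2$, so $|\bz|^4$ has mean at most $Cd^2$ under both the periodic solution and the instantaneous equilibrium.

In both cases $\nabla^2R$ has operator norm $O(\eps^2)$, and the lemma with $H=0$ gives $E\le C\eps^6\min(d,k)^2/\tau$, as required. Coupling to the dynamics with $R=0$ through the same noise gives $W_2(q_s,\gamma)\le C\sup_s\|\nabla R\|\le C\eps$. By \eqref{frob}, the Brouwer argument again meets the prescribed data exactly.

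For the lower bound, let $n=\lfloor\min(d-1,k)/3\rfloor$ and $\eta=\eps^3n\le\eps$. Split $\by\in\mathbb R^{3n}$ into three blocks and put
\begin{align}
J(\by)=n^{-1/2}\sum_{i,j,l=1}^n\pm\,y^{(1)}_iy^{(2)}_jy^{(3)}_l\ .
\end{align}
A standard net argument~\cite{Tomioka} gives signs for which this trilinear form has operator norm at most $16$. Indeed, for random signs and three fixed unit vectors, Hoeffding's inequality gives $\Pr(|J|>4)\le2e^{-8n}$. A union bound over three $\frac14$-nets, each with at most $9^n$ points, leaves positive probability, and passing from the nets to the spheres costs a factor of four.

Let $\psi(\by)=J(\by)\chi_0(|\by|/a)$, with $a$ a large constant fixed below. Its derivatives have operator norms bounded independently of $n$. So, for a small constant $c_0$, the landscape
\begin{align}
V(\br)=c_0\cos(r_1)\,\psi(r_2,\dots,r_{3n+1})
\end{align}
lies in $\mathcal V_d$. Every harmonic protocol has the form \eqref{controls} with $A=I$ and $R=V(\bxi+\eps\bz)$. The field $\nabla R$ is $\eps^2$-Lipschitz and has $L^2(\gamma)$ norm at most $C\eta$.

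We test the dynamics with $f(\bz)=\sqrt n\,\psi(\by/\sqrt n)$, where $\by=(z_2,\dots,z_{3n+1})$. Its $j$th derivative has operator norm $O(n^{(1-j)/2})$ and vanishes for $|\by|>2a\sqrt n$. Hence $f$, $\nabla f$, and $Nf$ are all $C$-Lipschitz. Since $f$ is odd in each of the three blocks, it is orthogonal to every quadratic, and so $\gamma(\bg\cdot\nabla f)=0$.

On $|\by|\le a\sqrt n$ both cutoffs equal one, and the gradients of $\psi(\eps\by)$ and $f$ have scalar product $\eps^3|\nabla J|^2/n$. Elsewhere, both this expression and the scalar product are at most $C\eps^3|\by|^4/n\le C\eps^3|\by|^6/(a^2n^2)$ in magnitude, with $C$ independent of $a$. Since $\gamma(|\nabla J|^2)=3n^2$ and $\gamma(|\by|^6)\le Cn^3$,
\begin{align}
\gamma(\nabla R\cdot\nabla f)=c_0e^{-\eps^2/2}\,[3+O(a^{-2})]\,\eta\cos\xi_1\ .
\label{signal}
\end{align}
Fix $a$ so that the bracket is at least two.

Suppose that $\tau E\le c_1^2\eta^2$ for a small constant $c_1$. Any two of the $q_s$ are then within $W_2$ distance $c_1\eta$. Each of the conditions $\pm\cos\xi_1\ge1/2$ holds for a third of the cycle, and $\tau\ge1$. So there are times $s_\pm$ that satisfy them and have $\|\bw\|\le2c_1\eta$. At these times \eqref{gbound} and \eqref{frob} give $|B|+|\bb|\le C(\eta+\|\nabla R\|)$, and \eqref{OVineq} gives
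\begin{align}
W_2(q,\gamma)\le\|\bw+\nabla R+\bg\|\le C(\eta+\|\nabla R\|)\le C\eta+C\eps^2W_2(q,\gamma)\ .
\end{align}
Thus $W_2(q,\gamma)$, $|B|$, and $|\bb|$ are $O(\eta)$. The field $\nabla R+\bg$ has Lipschitz constant and $L^2(\gamma)$ norm $O(\eps)$. Replacing $q$ by $\gamma$ in the average of $(\nabla R+\bg)\cdot\nabla f$ therefore costs $O(\eps\eta)$, and \eqref{moments} yields
\begin{align}
\langle Nf\rangle=-\langle(\bw+\nabla R+\bg)\cdot\nabla f\rangle=-\gamma(\nabla R\cdot\nabla f)+O\big((c_1+\eps)\eta\big)\ .
\end{align}
By \eqref{signal}, the values of $\langle Nf\rangle$ at $s_\pm$ differ by at least $[c_0-C(c_1+\eps)]\eta$. But $Nf$ is $C$-Lipschitz, so they differ by at most $Cc_1\eta$. This is a contradiction for small $c_1$ and $\eps$. Hence $E>c_1^2\eta^2/\tau=c_1^2n^2/(k^4\Delta t)$, which proves Theorem~3.

\emph{Rotary motor.}---We now apply Theorem~1 to the motor of Ref.~[\onlinecite{BS}],
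\begin{align}
V(x)=\frac{E_{\rm b}}2(1-\cos\zeta x)+\frac{\Delta E}{\Delta x_{\rm m}}x\ ,\qquad\zeta=\frac{2\pi}{\Delta x_{\rm m}}\ ,
\end{align}
with barrier height $E_{\rm b}$, well spacing $\Delta x_{\rm m}$, and energy $\Delta E$ stored per step. We drive it cyclically through a fixed number of wells at mean speed $u$, with variance $1/k$. Here $k=k_0+\zeta^2E_{\rm b}/2$, where $k_0$ is the trap stiffness at the bottom of a well. Then $\Delta S_{\rm G}=u^2\Delta t$, $\mathcal A=3k$, and $T_t=-\frac12E_{\rm b}\zeta^3k^{-3/2}\sin\omega t$ with $\omega=\zeta u$. Solving \eqref{skew} gives, uniformly in $u$,
\begin{align}
\frac{\inf E}{\Delta S_{\rm G}}=\frac{E_{\rm b}^2\zeta^8}{16k^2(9k^2+\omega^2)}\,\big[1+O(k^{-1/2})\big]\ .
\label{motor}
\end{align}
To leading order, this is the amount by which the best harmonic protocol falls short of unit Stokes efficiency~\cite{Wang}, $\Delta S_{\rm G}/\Delta S_{\rm prod}$.

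The protocol of Ref.~[\onlinecite{BS}] omits the last term of \eqref{center}, which adds $T_tz/2$ to both $R$ and $P$. The proof of \eqref{upper} is unchanged, except that $h$ gains a component $y_tz\in\cH_1$ with $\dot y=-ky+\dot T/2$. This component is orthogonal to $\cH_3$. It adds $k\int y_t^2\,\md t$ to the excess, or $E_{\rm b}^2\zeta^8/[32k^2(k^2+\omega^2)]$ relative to $\Delta S_{\rm G}$. Since \eqref{action} is an equality for cycles, the excess $E_{\rm BS}$ of that protocol in its periodic state satisfies
\begin{align}
\frac{E_{\rm BS}}{\inf E}=\frac{11k^2+3\omega^2}{2(k^2+\omega^2)}\,\big[1+O(k^{-1/2})\big]\ .
\label{ratio}
\end{align}
Its leading excess can thus be lowered by a factor of $11/2$ for slow driving and $3/2$ for fast driving, and by no more. The improvement consists of displacing the trap center by $V'''(\xi_t)/(2kK_t)$.

\emph{Discussion.}---The cubic term of a landscape affects a strongly trapped system in two ways. It makes the velocity of the mean uneven, which a shift of the trap center corrects. It also skews the distribution, and any harmonic protocol that substantially changes this skewness dissipates more than it saves. The cost of the changing skewness, \eqref{skew}, is what remains.

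In fixed dimension these results support the design of Blaber and Sivak. For their motor it has the optimal order in $k$, and only the constant \eqref{ratio} can be improved. Their count of $d(d+3)/2$ parameters also acquires an exact meaning for regular traps in cyclic operation: with fewer, the worst-case excess is at least of order $k^{-3}$, and improving on $k^{-4}$ takes $\binom{d+3}{3}-1$. In high dimension the conclusion changes. By \eqref{dimension}, there are landscapes with $d\ge k$ on which the stiffness far exceeds the curvature, yet control of the entire stiffness matrix improves on constant-velocity pulling by at most a constant factor in the excess.

All three theorems assume overdamped dynamics and a strong trap that acts on every coordinate. They constrain the final distribution or its moments. We have not treated the problem with fixed final control parameters that arises in free-energy estimation, where relaxation after the protocol adds a further cost.

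\begin{thebibliography}{99}
\bibitem{Toyabe} S. Toyabe, T. Watanabe-Nakayama, T. Okamoto, S. Kudo, and E. Muneyuki, Proc. Natl. Acad. Sci. USA \textbf{108}, 17951 (2011).
\bibitem{Park} S. Park and K. Schulten, J. Chem. Phys. \textbf{120}, 5946 (2004).
\bibitem{Aurell} E. Aurell, C. Mej\'ia-Monasterio, and P. Muratore-Ginanneschi, Phys. Rev. Lett. \textbf{106}, 250601 (2011).
\bibitem{Nakazato} M. Nakazato and S. Ito, Phys. Rev. Research \textbf{3}, 043093 (2021).
\bibitem{Abiuso} P. Abiuso, V. Holubec, J. Anders, Z. Ye, F. Cerisola, and M. Perarnau-Llobet, J. Phys. Commun. \textbf{6}, 063001 (2022).
\bibitem{SivakCrooks} D. A. Sivak and G. E. Crooks, Phys. Rev. Lett. \textbf{108}, 190602 (2012).
\bibitem{STEP} S. Blaber, M. D. Louwerse, and D. A. Sivak, Phys. Rev. E \textbf{104}, L022101 (2021).
\bibitem{Zhong22} A. Zhong and M. R. DeWeese, Phys. Rev. E \textbf{106}, 044135 (2022).
\bibitem{Zhong24} A. Zhong and M. R. DeWeese, ``Beyond linear response: Equivalence between thermodynamic geometry and optimal transport,'' arXiv:2404.01286.
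\bibitem{Kolchinsky} A. Kolchinsky and D. H. Wolpert, Phys. Rev. X \textbf{11}, 041024 (2021).
\bibitem{Cai} Y. Cai, Y. Jiang, C. Huang, Y. Liu, and D. He, ``Fast-erasure energy-cost lower bound and its first-order correction under restricted control,'' arXiv:2611.31007.
\bibitem{BS} S. Blaber and D. A. Sivak, ``Optimal control with a strong harmonic trap,'' arXiv:2205.13742.
\bibitem{KR} A. Katsevich and P. Rigollet, ``On the approximation accuracy of Gaussian variational inference,'' arXiv:2301.02168.
\bibitem{Gelbrich} M. Gelbrich, Math. Nachr. \textbf{147}, 185 (1990).
\bibitem{Singh} P. Singh and K. Proesmans, ``Inferring entropy production from time-dependent moments,'' arXiv:2310.16627.
\bibitem{BB} J.-D. Benamou and Y. Brenier, Numer. Math. \textbf{84}, 375 (2000).
\bibitem{BE} D. Bakry and M. \'Emery, in \emph{S\'eminaire de Probabilit\'es XIX}, Lecture Notes in Mathematics Vol. 1123 (Springer, 1985), p. 177.
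\bibitem{OV} F. Otto and C. Villani, J. Funct. Anal. \textbf{173}, 361 (2000).
\bibitem{DechantSasa} A. Dechant and S.-i. Sasa, Phys. Rev. E \textbf{97}, 062101 (2018).
\bibitem{Yau} H.-T. Yau, Lett. Math. Phys. \textbf{22}, 63 (1991).
\bibitem{Tomioka} R. Tomioka and T. Suzuki, ``Spectral norm of random tensors,'' arXiv:1407.1870.
\bibitem{Wang} H. Wang and G. Oster, Europhys. Lett. \textbf{57}, 134 (2002).
\end{thebibliography}

\end{document}
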